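\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bD}{\mathbf{D}}
\DeclareMathOperator{\diag}{diag}

\title{Many Capital Goods and a Central Bank:\\
An Exact Criterion for Stabilizing Ramsey--Cass--Koopmans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Patsuk and Berry showed that, when the discount rate is at least the rate of population
growth, a Central Bank with a concave objective can stabilize the one-good
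Ramsey--Cass--Koopmans economy exactly when a certain quantity $D$ is positive. They left
the case of several capital goods open. We give a necessary and sufficient condition for
any number of capital goods, any number of instruments and any discount rate. With two or
more goods the sign restriction disappears outside an explicit exceptional case, and a
single instrument can be enough to produce every spectrum. We also give conditions under
which the stabilized paths are open-loop Nash equilibria.
\end{abstract}

\section{Introduction}

The growth model of Cass~\cite{Cass} and Koopmans~\cite{Koopmans} has a steady state which
is a saddle, so a household that obeys its Euler equation from the wrong initial
consumption never arrives there. In 2026, Patsuk and Berry~\cite{PB} proposed to repair
this with a second optimizer, a Central Bank that shifts the return on capital and has a
concave welfare function of its own. Their main result \cite[Theorem~5.5]{PB} concerns one
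good, one instrument, and a discount rate $\rho$ no smaller than the population growth rate
$n$. It states that a stabilizing welfare function exists if and only if
\[
D=\sigma-\kappa(\rho-n)-\kappa^2\eta>0,
\]
where $\kappa=k^*$, $\eta=-f''(k^*)$ and $\sigma=-u'(c^*)/u''(c^*)$. An unrestricted
feedback rule needs only $D\neq0$, so optimization appears to carry a real cost: very
risk-averse households cannot be stabilized. Their paper closes by asking whether the
framework is feasible with many assets, as in Hahn~\cite{Hahn}.

Here, we answer that question with an exact criterion (Theorem~\ref{Main}), valid for $N$
capital goods, $r\leq N$ instruments, and either sign of $\rho-n$. It needs no genericity
assumption in the direct $N$-good version of their model. Under a regularity condition it
also covers economies with one consumption good and many capital goods. The criterion
consists of two conditions on the modes the instruments cannot reach, and one inequality
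which is present only in an exceptional case. Every one-good economy is exceptional, and
for $\rho\geq n$ the inequality is then $D>0$.

With $N\geq2$ goods, $D$ becomes a symmetric matrix $\bD$, and with one instrument per good
$\det\bD\neq0$ suffices, whatever the signature of $\bD$. We determine the least number of
instruments needed, which is one when the relevant eigenvalues are simple
(Corollary~\ref{Ramsey}). In particular, two economies that cannot be stabilized separately
can be stabilized together by one Central Bank. The criterion is also new for one good when
$\rho<n$, where $D>0$ was known to be sufficient and turns out not to be necessary
(Corollary~\ref{OneGood}).

\section{Economic Background and Intuition}

Hahn (1966)~\cite{Hahn} found that when capital comes in several forms, paths along which
expectations are fulfilled can fail to approach balanced growth. Kurz (1968)~\cite{Kurz}
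traced the same instability to the structure of discounted optimization. Later work, such
as Brock and Scheinkman (1976)~\cite{BS} and Benhabib and Nishimura (1979)~\cite{BN}, asked
whether the optimal path itself converges or cycles. Boldrin and Montrucchio
(1986)~\cite{BM} reversed the question, and showed in discrete time that a concave objective
can be designed to produce any sufficiently smooth policy, provided discounting is heavy
enough. In these three papers the initial prices are selected by optimality. Patsuk and
Berry (2026)~\cite{PB} instead ask for convergence from all nearby initial prices, with the
household and the discount rate held fixed. We take from them the model, the notion of an
admissible objective, and the idea of asking which characteristic polynomials such an
objective can produce.

\subsection{On Games and the Placement of Eigenvalues}

Wonham (1967)~\cite{Wonham} showed that state feedback can place the eigenvalues of a
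controllable linear system at will, and Heymann (1968)~\cite{Heymann} reduced this to the
case of one input. Brasch and Pearson (1970)~\cite{BP} did the same with a dynamic
compensator that sees only part of the state. We borrow from this literature the plan of
passing to one input and then solving a linear equation in polynomials. Its theorems do not
apply directly, since our compensator is a costate: its order is fixed, its dynamics are
adjoint to those of capital, and two of its gains must be positive definite. That a real
zero of a system can impose a sign condition on a restricted class of compensators is
familiar from Youla, Bongiorno and Lu (1974)~\cite{YBL}.

For games, Huang, Zhang and Zhu (2022)~\cite{HZZ} characterize the linear feedback profiles
that are Nash for some quadratic costs. Okano~\cite{Okano} counts the stable roots of
discrete-time open-loop policy games with given objectives, and isolates the contribution of
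cross effects between the players. Our question is instead whether one player's objective
can be chosen so that every root of the open-loop system is stable.

\section{A Multi-Asset Ramsey--Cass--Koopmans System}

We write $a:=\rho-n$ throughout. A scalar added to a square matrix stands for that multiple
of the identity.

\begin{Def}
Let $N\geq r\geq1$, and let $g:\R^r\to\R^N$ satisfy $g(0)=0$, with $\Gamma:=g'(0)$ of rank
$r$. The multi-asset system is the pair of problems
\[
\max_c\int_0^\infty e^{-at}u(k,c)\,dt
\qquad\text{and}\qquad
\max_m\int_0^\infty e^{-at}W(k,c,m)\,dt
\]
\[
\text{s.t.}\qquad \dot k=\varphi(k,c,m):=f(k)+\diag(k)\,g(m)-c,
\]
where $k,c\in\R^N$ and $m\in\R^r$. Each agent treats the other's time path as given.
\end{Def}

\subsection{Economic Intuition}

The vector $f(k)$ is output net of depreciation and population growth, and the Central Bank
raises the own rate of return of good $i$ by $g_i(m)$. Two cases are of particular interest.

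In a \emph{Ramsey economy} every good can be consumed, $u=u(c)$, and the value of net output
at the stationary prices has a negative definite Hessian in $k$. For $N=1$ this is the model
of~\cite{PB}, with $(n+\delta)k$ absorbed into $f$.

In a \emph{Hahn economy} there is one consumption good and $N$ pure capital goods. The
vector $-c$ is gross investment, $f(k)=-\diag(n+\delta_i)\,k$ with $n+\delta_i>0$, and
$u(k,c)=U(\mathcal T(k,-c))$ is concave, where $\mathcal T$ is the consumption available at
given stocks and investment. This is the usual optimizing version of the economy
of~\cite{Hahn}; compare~\cite{BN}.

\section{Interior Equilibrium}

\subsection{The Dynamical System}

With shadow prices $p$ for the household and $\lambda$ for the Central Bank, the first-order
conditions are
\begin{align}
p&=u_c, & \dot p&=ap-u_k-\varphi_k^\T p, \label{eq:house}\\
0&=W_m+\varphi_m^\T\lambda, & \dot\lambda&=a\lambda-W_k-\varphi_k^\T\lambda. \label{eq:bank}
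\end{align}
We fix a rest point $(k^*,c^*,p^*)$ of the household system with $m=0$. We assume that $k^*$
and $p^*$ have positive entries, that all functions are smooth nearby, and that $u_{cc}$ is
negative definite there.

Following~\cite{PB}, an objective $W$ is \emph{admissible} if at $(k^*,c^*,0)$ we have
$W_k=0$, $W_m=0$, and the Hessian of $W$ is negative definite. The first equation of
\eqref{eq:bank} then determines $m$ locally. We obtain a differential equation for
$(k,c,\lambda)\in\R^{3N}$ with the rest point $(k^*,c^*,0)$, and we write $J$ for its
Jacobian there. For $N=1$ one may use $m$ as a coordinate in place of $\lambda$, as is done
in~\cite{PB}.

A matrix or polynomial is \emph{Hurwitz} if all its eigenvalues or roots have negative real
part. We call $W$ \emph{stabilizing} if it is admissible and $J$ is Hurwitz. This is the
test of local asymptotic stability used in~\cite{PB}, and it is equivalent to local
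exponential stability.

\subsection{Linearization}

Evaluating at the rest point, put
\[
A:=f',\quad B:=\diag(k^*)\Gamma,\quad \Lambda:=\diag(p_i^*/k_i^*),\quad
\Sigma:=-u_{cc}^{-1},\quad V:=\frac{\partial u_c}{\partial k},\quad
Q:=-u_{kk}-\sum_ip_i^*f_i''.
\]
In linear equations and quadratic forms, $k,c,p$ denote deviations from the rest point. By
completing the square in $m$, the negative definite quadratic forms in $(k,c,m)$ are exactly
\begin{equation}
-\tfrac12(m-Fk-Ec)^\T S^{-1}(m-Fk-Ec)-\tfrac12k^\T Pk-k^\T Gc-\tfrac12c^\T Cc,
\label{eq:W}
\end{equation}
with $S$, $P$ and $C-G^\T P^{-1}G$ symmetric positive definite. Since $C$ may be taken
large, the matrices $S>0$, $P>0$, $F$, $E$, $G$ can be chosen independently.

\begin{prop}
\label{Linearization}
The linearized household system, with state $(k,c)$ and input $m$, has the matrices
\[
M=\begin{pmatrix}A&-I\\X&Z\end{pmatrix},\qquad \cB=\begin{pmatrix}B\\L\end{pmatrix},
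\qquad
\begin{aligned}
X&:=\Sigma\bigl[VA-(a-A^\T)V-Q\bigr],\\
Z&:=\Sigma\bigl[V^\T-V+(a-A^\T)\Sigma^{-1}\bigr],\\
L&:=\Sigma(V+\Lambda)B.
\end{aligned}
\]
If the quadratic part of $W$ is \eqref{eq:W}, then $J$ is the matrix of this system closed by
\begin{equation}
m=Fk+Ec+SB^\T\lambda,\qquad \dot\lambda=\bigl(a-(A+BF)^\T\bigr)\lambda+Pk+Gc.
\label{eq:linbank}
\end{equation}
\end{prop}

\begin{proof}
The constraint and \eqref{eq:house} linearize to
\begin{equation}
\dot k=Ak-c+Bm,\qquad p=Vk-\Sigma^{-1}c,\qquad \dot p=(a-A^\T)p+Qk-V^\T c-\Lambda Bm.
\label{eq:linhouse}
\end{equation}
Then $\dot c=\Sigma(V\dot k-\dot p)$ gives $X$, $Z$ and $L$. Since $\lambda=0$ at the rest
point, no second derivative of $\varphi$ enters the linearization of \eqref{eq:bank}. Its
first equation becomes $S^{-1}(m-Fk-Ec)=B^\T\lambda$. Hence
$W_k=F^\T B^\T\lambda-Pk-Gc$ to first order, and the second equation gives $\dot\lambda$.
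\end{proof}

\paragraph{Standing assumption.} The economy is \emph{regular}: $X$ is invertible and
$L\neq0$.

\medskip
For the model of~\cite{PB} this says $\eta\neq0$ and $g'(0)\neq0$. Every Ramsey economy is
regular, since there $V=0$ and $Q>0$, so that $X=-\Sigma Q$ and $L=\Sigma\Lambda B$.

\subsection{Controllability and Notation}

The \emph{reachable subspace} of a real pair $(A,B)$, with $A$ of size $j$, is the span of
the columns of $B,AB,A^2B,\dots$. The \emph{uncontrollable eigenvalues} are those of the map
induced by $A$ on the quotient by this subspace. The pair is \emph{controllable} if it has
none, and \emph{stabilizable} if they all have negative real part. We use three standard
facts.
\begin{enumerate}
\item[(F1)] (Hautus~\cite{Hautus}) A number $s\in\mathbb C$ is an uncontrollable eigenvalue
if and only if $[\,s-A\ \ B\,]$ has rank less than $j$.
\item[(F2)] If $(A,b)$ is controllable and $b$ is a single column, the entries of
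$\det(s-A)\,(s-A)^{-1}b$ form a basis of the real polynomials of degree less than $j$.
Consequently $h\mapsto\det(s-A-bh)$ is an affine bijection from row vectors onto the monic
real polynomials of degree $j$.
\item[(F3)] (Heymann~\cite{Heymann}) If $(A,B)$ is controllable, there are a matrix $F$ and a
vector $v$ such that $(A+BF,Bv)$ is controllable.
\end{enumerate}
For (F2), note that a linear relation among the entries would annihilate every $A^ib$, and
that $\det(s-A-bh)=\det(s-A)\bigl(1-h(s-A)^{-1}b\bigr)$.

Let $\cR\subseteq\R^N$ and $\cC\subseteq\R^{2N}$ be the reachable subspaces of $(A,B)$ and
$(M,\cB)$. Thus $\cR$ consists of the directions in which the Central Bank can move capital
while the household's choice is held fixed. We write
\[
\nu:=\dim\cR,\qquad \ell:=\dim\cC,\qquad
\alpha(s):=\det(s-A|_\cR),\qquad d(s):=\det(s-M|_\cC),
\]
and define $d_0$ by $\det(s-M)=d_0(s)\,d(s)$. Note that $\nu\geq r\geq1$ and $\ell\geq1$.

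\begin{Def}
\label{Zero}
A number $s_0\in\mathbb C$ is a \emph{blocking zero} if
\[
(s_0-A)k=Bm\quad\Longrightarrow\quad Xk+Lm=0
\qquad\text{for all } k\in\cR+i\cR,\ m\in\mathbb C^r .
\]
The economy is \emph{exceptional} if it has a blocking zero $s_0$ and either $\nu=1$ or
$s_0=a/2$.
\end{Def}

At a blocking zero, every intervention proportional to $e^{s_0t}$ is compatible with a
constant household choice. Lemma~\ref{ZeroLemma} shows that there is at most one such $s_0$,
that it is real, and that $\alpha(s_0)\neq0$. When it exists we put
\[
\Delta:=(-1)^\nu\,\frac{d(s_0)}{\alpha(s_0)} .
\]

\section{Stability}

\subsection{The Reduced System}

Apply one orthogonal change of coordinates to both $k$ and $\lambda$, so that
$\cR=\R^\nu\times\{0\}$. Then $k=(k_1,k_2)$, $\lambda=(\lambda_1,\lambda_2)$, and
\[
A=\begin{pmatrix}A_1&*\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix}.
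\]
Group the household's state as $(k_1,y)$ with $y:=(k_2,c)$. In these blocks
\begin{equation}
M=\begin{pmatrix}A_1&M_{12}\\X_1&M_{22}\end{pmatrix},\quad
\cB=\begin{pmatrix}B_1\\L_1\end{pmatrix},\qquad
(A_1,B_1)\text{ controllable},\quad X_1\text{ injective},\quad L_1\neq0,
\label{eq:reduced}
\end{equation}
because $X_1k_1+L_1m=\bigl(0,\ X(k_1,0)+Lm\bigr)$ and the economy is regular.

We call any pair $(M,\cB)$ of the form \eqref{eq:reduced} a \emph{reduced system}. The
notation $\cC,\ell,\alpha,d,d_0,\Delta$ applies to every such system, and so does
Definition~\ref{Zero}, read with $A_1,B_1,X_1,L_1$. A \emph{rule} is a tuple
$(S,P_1,F_1,E_1,G_1)$, acting by
\begin{equation}
m=F_1k_1+E_1y+SB_1^\T\lambda_1,\qquad
\dot\lambda_1=\bigl(a-(A_1+B_1F_1)^\T\bigr)\lambda_1+P_1k_1+G_1y.
\label{eq:rule}
\end{equation}
It is \emph{definite} if $S$ and $P_1$ are symmetric positive definite. Let $J_1$ be the
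matrix of the closed system in $(k_1,y,\lambda_1)$. The subspace $\cC\times\R^\nu$ is
invariant under $J_1$, and the map induced on the quotient is the one induced by $M$. Hence
\[
\det(s-J_1)=d_0(s)\,\chi(s),
\]
where $\chi$ is monic of degree $\ell+\nu$, with coefficients polynomial in the rule.

\begin{lem}
\label{Factor}
Every admissible objective determines a definite rule for which
\[
\det(s-J)=d_0(s)\,\det(s-a+A_2^\T)\,\chi(s).
\]
Every definite rule arises in this way.
\end{lem}

\begin{proof}
The matrix $A+BF$ is block upper triangular with diagonal blocks $A_1+B_1F_1$ and $A_2$, where
$F=(F_1,F_2)$. Also $B^\T\lambda=B_1^\T\lambda_1$. So in \eqref{eq:linbank} the variable
$\lambda_2$ enters only its own equation, with coefficient $a-A_2^\T$. The remaining
equations are \eqref{eq:rule}, where $E_1=(F_2,E)$ and $(P_1,G_1)$ consists of the first
$\nu$ rows of $(P,G)$. Conversely, a positive definite $P_1$ and an arbitrary off-diagonal
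block extend to a positive definite $P$, by taking the other diagonal block large.
\end{proof}

\subsection{The Blocking Zero and an Impossibility Result}

\begin{lem}
\label{ZeroLemma}
For a reduced system put $\Phi(s):=L_1+X_1(s-A_1)^{-1}B_1$. Then $s_0$ is a blocking zero if
and only if $\alpha(s_0)\neq0$ and $\Phi(s_0)=0$. There is at most one blocking zero. It is
real, and $\Phi'(s_0)\neq0$.
\end{lem}

\begin{proof}
Taking $m=0$ in the definition and using the injectivity of $X_1$, we see that a blocking
zero is not an eigenvalue of $A_1$. The first assertion follows. If $s_0\neq s_1$ are not
eigenvalues of $A_1$, then
\[
\Phi(s_0)-\Phi(s_1)=(s_1-s_0)\,X_1(s_0-A_1)^{-1}(s_1-A_1)^{-1}B_1\neq0,
\]
since $X_1$ is injective and $B_1\neq0$. This gives uniqueness, and reality follows by
conjugation. For the same reason $\Phi'(s_0)=-X_1(s_0-A_1)^{-2}B_1\neq0$.
\end{proof}

For real matrices $Y,R,P$ of a common size $j$, write
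\[
\cH(Y,R,P):=\begin{pmatrix}Y&R\\P&a-Y^\T\end{pmatrix}.
\]

\begin{lem}
\label{Sign}
If $R$ and $P$ are symmetric positive semidefinite, then
$(-1)^j\det\bigl(a/2-\cH(Y,R,P)\bigr)\geq0$. If moreover $j=1$, then
$-\det\bigl(s-\cH(Y,R,P)\bigr)\geq-(s-a/2)^2$ for every real $s$.
\end{lem}

\begin{proof}
By continuity we may assume $P>0$. With $K:=a/2-Y$, exchanging the block rows and taking a
Schur complement gives
\[
(-1)^j\det\begin{pmatrix}K&-R\\-P&-K^\T\end{pmatrix}
=\det\begin{pmatrix}-P&-K^\T\\K&-R\end{pmatrix}
=\det P\,\det\bigl(R+KP^{-1}K^\T\bigr)\geq0 .
\]
For $j=1$ we have $\det(s-\cH)=(s-a/2)^2-(Y-a/2)^2-RP$.
\end{proof}

\begin{lem}
\label{Interpolation}
Let $s_0$ be a blocking zero with $d_0(s_0)\neq0$. Then $\Delta\neq0$, and for every rule
\[
\chi(s_0)=\Delta\cdot(-1)^\nu\det\bigl(s_0-\cH(A_1+B_1F_1,\ B_1SB_1^\T,\ P_1)\bigr).
\]
\end{lem}

\begin{proof}
Let $K:=X_1(s_0-A_1)^{-1}$, so that $KB_1=-L_1$, and let $\Omega:=s_0-M_{22}-KM_{12}$. In the
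matrix $s_0-J_1$, add $K$ times the block row of $k_1$ to the block row of $y$. That row
becomes $(0,\Omega,0)$. Deleting the rows and columns of $y$ leaves $s_0-\cH$, with $\cH$ as
in the statement. Thus
\[
d_0(s_0)\,\chi(s_0)=\det\Omega\,\det(s_0-\cH).
\]
The same operation turns the block row of $y$ in $[\,s_0-M\ \ \cB\,]$ into $(0,\Omega,0)$.
Therefore $d_0(s_0)d(s_0)=\alpha(s_0)\det\Omega$, which gives the formula. By (F1) this last
matrix has full row rank, so $\Omega$ is invertible and $\Delta\neq0$.
\end{proof}

The gains $E_1$ and $G_1$, which concavity leaves free, therefore have no influence on
$\chi(s_0)$.

\begin{prop}
\label{Impossibility}
Suppose the economy is exceptional, with $s_0\geq0$. If a stabilizing objective exists, then
\begin{equation}
\Delta>0\qquad\text{or}\qquad -\Delta\,(s_0-a/2)^2>s_0^{\,\ell+\nu}.
\label{eq:threshold}
\end{equation}
\end{prop}

\begin{proof}
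By Lemma~\ref{Factor}, $d_0$ and $\chi$ are Hurwitz. A monic real Hurwitz polynomial has
positive coefficients, so $d_0(s_0)>0$ and $\chi(s_0)>s_0^{\ell+\nu}$. By
Lemmas~\ref{Sign} and~\ref{Interpolation}, $\chi(s_0)=\Delta\tau$ for some
$\tau\geq-(s_0-a/2)^2$, both when $\nu=1$ and when $s_0=a/2$. If $\Delta<0$, it follows that
$s_0^{\ell+\nu}<\chi(s_0)\leq-\Delta(s_0-a/2)^2$.
\end{proof}

\subsection{Realizing the Characteristic Polynomial}

We now show that there is no other obstruction. Let $\Pi_j$ be the space of real polynomials
of degree at most $j$, and let $\Pi_\nu U$ be the span of the products of elements of
$\Pi_\nu$ and of $U$. The next lemma is a classical fact about the growth of spaces of binary
forms, and we include a proof.

\begin{lem}
\label{Polynomials}
Let $U\subseteq\Pi_j$ be a subspace of codimension at most $\nu$ which contains a polynomial
of degree $j$. Let $z$ be the monic greatest common divisor of its elements. Then
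$\Pi_\nu U=z\,\Pi_{j+\nu-\deg z}$.
\end{lem}

\begin{proof}
Dividing by $z$ and lowering $j$ by $\deg z$ does not increase the codimension, so assume
$z=1$. Let $t:=\dim U$. We claim that $\dim(U+sU)\geq t+2$ unless $U=\Pi_j$.

Suppose $\dim(U+sU)\leq t+1$. Then $\{v\in U:sv\in U\}$ is the kernel of a linear functional
$\phi$ on $U$. The spaces $U_i:=\{v:v,sv,\dots,s^iv\in U\}$ satisfy
$U_{i+1}=\{v\in U_i:\phi(s^iv)=0\}$, so $\dim U_{t-1}\geq1$. Any nonzero $v\in U_{t-1}$ gives
$U=v\,\Pi_{t-1}$. Since $z=1$, $v$ is constant, and since $U$ contains a polynomial of degree
$j$, we get $U=\Pi_j$. This proves the claim.

Thus $U+sU\subseteq\Pi_{j+1}$ satisfies the same hypotheses, and its codimension is either
zero or smaller than that of $U$. After $\nu$ such steps the codimension is zero.
\end{proof}

\begin{prop}
\label{OneInstrument}
Consider a reduced system with $r=1$, and the rules $(1,0,h,E_1,G_1)$. Put
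$\psi(s):=\det(s-A_1-B_1h)$. For fixed $h$ the map $(E_1,G_1)\mapsto\chi$ is affine, and one
of the following holds.
\begin{enumerate}
\item[(a)] For every $h$, its image consists of all monic real polynomials of degree
$\ell+\nu$.
\item[(b)] There is a blocking zero $s_0$, with $\Delta\neq0$, and for every $h$ the image
consists of all monic real polynomials of degree $\ell+\nu$ satisfying
\begin{equation}
\chi(s_0)=\Delta\,\psi(s_0)\,\psi(a-s_0).
\label{eq:value}
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Let $w(s):=d(s)(s-M)^{-1}\cB$, with blocks $w_k$ and $w_y$. By (F2) applied on $\cC$, the
entries of $w$ span $\Pi_{\ell-1}$. The coefficient of $s^{\ell-1}$ in $w$ is $\cB$. Since
$w_k$ has $\nu$ entries and $L_1\neq0$, the span $U$ of the entries of $w_y$ satisfies the
hypotheses of Lemma~\ref{Polynomials} with $j=\ell-1$. Let $z$ be its greatest common divisor.

Put $A_h:=A_1+B_1h$ and
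\[
\psi^\sharp(s):=\det(s-a+A_h)=(-1)^\nu\psi(a-s),\qquad
q(s):=\psi^\sharp(s)\,(s-a+A_h)^{-1}B_1 .
\]
Take the Schur complement of the block of $\lambda_1$ in $s-J_1$. It is a rank-one
perturbation of $s-M$, and computing its determinant gives
\begin{equation}
\chi=\psi^\sharp\,(d-hw_k)-\bigl(\psi^\sharp E_1+q^\T G_1\bigr)\,w_y .
\label{eq:chi}
\end{equation}
The first term is monic of degree $\ell+\nu$. The pair $(a-A_h,B_1)$ is controllable, so by
(F2) the entries of $q$ together with $\psi^\sharp$ form a basis of $\Pi_\nu$. Hence
$\psi^\sharp E_1+q^\T G_1$ ranges over all rows with entries in $\Pi_\nu$. By
Lemma~\ref{Polynomials}, the second term of \eqref{eq:chi} ranges over all multiples of $z$ of
degree less than $\ell+\nu$. If $z=1$, this is (a).

Otherwise let $s_0\in\mathbb C$ be a root of $z$. The identity $(s-M)w=\cB d$ reads
\begin{equation}
(s-A_1)w_k=M_{12}w_y+B_1d,\qquad (s-M_{22})w_y=X_1w_k+L_1d .
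\label{eq:w}
\end{equation}
We have $w_y(s_0)=0$, and $w_k(s_0)\neq0$ because the entries of $w$ span a space containing
the constants. By (F1), the solutions of $(s_0-A_1)k_1=B_1m$ form a line. By \eqref{eq:w},
this line is spanned by $(w_k(s_0),d(s_0))$, and $X_1k_1+L_1m$ vanishes on it. So $s_0$ is the
unique blocking zero. Also $d(s_0)\neq0$, since $X_1$ is injective, and so $\Delta\neq0$.

Eliminating $w_k$ from \eqref{eq:w} gives, near $s_0$,
\[
\bigl(s-M_{22}-X_1(s-A_1)^{-1}M_{12}\bigr)\,w_y=\Phi\,d .
\]
By Lemma~\ref{ZeroLemma} the right side vanishes only to first order at $s_0$. Hence
$z=s-s_0$. Finally $w_k(s_0)=(s_0-A_1)^{-1}B_1\,d(s_0)$, so that
\[
(d-hw_k)(s_0)=d(s_0)\bigl(1-h(s_0-A_1)^{-1}B_1\bigr)=d(s_0)\,\psi(s_0)/\alpha(s_0).
\]
The value of \eqref{eq:chi} at $s_0$ is therefore \eqref{eq:value}, which proves (b).
\end{proof}

\begin{lem}
\label{Substitution}
For every reduced system there is a substitution $m=F_0k_1+E_0y+v\tilde m$, with
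$\tilde m\in\R$, which produces a reduced system with one instrument and the same subspace
$\cC$, and for which $a/2$ is a blocking zero of the new system if and only if it is one of
the old. When $r=1$ we take the identity substitution.
\end{lem}

\begin{proof}
The new blocks are $A_1+B_1F_0$, $B_1v$, $X_1+L_1F_0$ and $L_1v$. The new reachable subspace
always lies in $\cC$, and a blocking zero of the old system satisfies the defining implication
for the new one. It therefore suffices to arrange the following.
\begin{enumerate}
\item[(1)] The pair $(A_1+B_1F_0,B_1v)$ is controllable.
\item[(2)] The new reachable subspace has dimension at least $\ell$.
\item[(3)] $X_1+L_1F_0$ is injective and $L_1v\neq0$.
\item[(4)] If $a/2$ is not a blocking zero of the old system, the matrix
\[
\begin{pmatrix}a/2-A_1-B_1F_0&-B_1v\\X_1+L_1F_0&L_1v\end{pmatrix}
\]
is injective. Its first block row always has a nonzero kernel, so this prevents $a/2$ from
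being a blocking zero of the new system.
\end{enumerate}
Each condition bounds from below the rank of matrices that are polynomial in $(F_0,E_0,v)$. If
it holds at one point, it holds outside the zero set of a nonzero polynomial. So it is enough
to satisfy each condition separately.

Condition (1) follows from (F3). Condition (2) follows from (F3) applied on $\cC$, with the
feedback extended arbitrarily to the whole space. For (3) take $F_0=0$ and $v\notin\ker L_1$.
For (4), choose real $k_1,m$ with $(a/2-A_1)k_1=B_1m$ and $X_1k_1+L_1m\neq0$. By (F2) and (F3),
choose $F_0$ with $a/2-A_1-B_1F_0$ invertible, and put $v:=m-F_0k_1$. The kernel of the first
block row is then spanned by $(k_1,1)$, and the second block row sends this vector to
$X_1k_1+L_1m\neq0$.
\end{proof}

Fix such a substitution, and consider the following rules for the original system:
\begin{equation}
\bigl(vv^\T+\varepsilon I,\ \ \varepsilon I,\ \ F_0+vh,\ \ E_0+v\tilde E,\ \ G_1\bigr).
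\label{eq:family}
\end{equation}
They are definite for $\varepsilon>0$. For $\varepsilon=0$ they give the same matrix $J_1$, and
the same $\chi$, as the rule $(1,0,h,\tilde E,G_1)$ for the one-instrument system.

\begin{thm}[Realization]
\label{Realization}
If the economy is not exceptional, then every monic real polynomial of degree $\ell+\nu$ is
the factor $\chi$ of some admissible objective.
\end{thm}

\begin{proof}
Let $\chi^*$ be the given polynomial, and let $\Psi_\varepsilon(h,\tilde E,G_1)$ be the
polynomial $\chi$ of the rule \eqref{eq:family}. We regard $\Psi_\varepsilon$ as a map into the
affine space of monic polynomials of degree $\ell+\nu$. It suffices to find a point at which
$\Psi_0=\chi^*$ and the derivative of $\Psi_0$ is onto. The implicit function theorem then
solves $\Psi_\varepsilon=\chi^*$ for small $\varepsilon>0$, and Lemma~\ref{Factor} supplies the
objective.

Apply Proposition~\ref{OneInstrument} to the one-instrument system. In case (a), such a point
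exists for every $h$. In case (b), let $\tilde s_0$ and $\tilde\Delta\neq0$ be the quantities
of that system. If $\nu$ were $1$, then $r=1$, the substitution would be the identity, and the
economy would be exceptional. So $\nu\geq2$, and $\tilde s_0\neq a/2$ by
Lemma~\ref{Substitution}. The points $\tilde s_0$ and $a-\tilde s_0$ are thus distinct, and by
(F2) the affine map
\[
h\mapsto\bigl(\psi(\tilde s_0),\ \psi(a-\tilde s_0)\bigr)
\]
is onto $\R^2$. Choose $h$ with $\psi(a-\tilde s_0)=1$ and
$\psi(\tilde s_0)=\chi^*(\tilde s_0)/\tilde\Delta$, and then $(\tilde E,G_1)$ with
$\Psi_0=\chi^*$. Variations of $(\tilde E,G_1)$ give every direction that vanishes at
$\tilde s_0$. By \eqref{eq:value}, a variation of $h$ that moves $\psi(\tilde s_0)$ and fixes
$\psi(a-\tilde s_0)$ gives a direction that does not. The derivative is therefore onto.
\end{proof}

\subsection{Existence of a Stabilizing Objective}

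\begin{thm}
\label{Main}
Consider a regular economy, with any $N\geq r\geq1$ and any $\rho$ and $n$. A stabilizing
objective exists if and only if the following three conditions hold.
\begin{enumerate}
\item[(i)] The household system $(M,\cB)$ is stabilizable.
\item[(ii)] Every uncontrollable eigenvalue of $(A,B)$ has real part greater than $a=\rho-n$.
\item[(iii)] If the economy is exceptional and its blocking zero satisfies $s_0\geq0$, then
\[
\Delta>0\qquad\text{or}\qquad-\Delta\,(s_0-a/2)^2>s_0^{\,\ell+\nu}.
\]
\end{enumerate}
The objective may then be taken to be a negative definite quadratic form in $(k-k^*,c-c^*,m)$.
\end{thm}

\begin{proof}
Conditions (i) and (ii) say that the first two factors in Lemma~\ref{Factor} are Hurwitz.

\emph{Necessity.} This follows from Lemma~\ref{Factor} and Proposition~\ref{Impossibility}.

\emph{Sufficiency.} We must make $\chi$ Hurwitz with a definite rule. If the economy is not
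exceptional, this is Theorem~\ref{Realization}. Suppose it is exceptional. Being Hurwitz is an
open condition, so it suffices to succeed with a rule \eqref{eq:family} at $\varepsilon=0$. The
one-instrument system has the same blocking zero $s_0$. In case (a) of
Proposition~\ref{OneInstrument} there is nothing more to prove. In case (b), each $h$ determines
a real number $\beta(h)$, and every monic $\chi$ of degree $\ell+\nu\geq2$ with
$\chi(s_0)=\beta(h)$ is attained.

If $s_0<0$, fix any $h$ and take
\[
\chi(s)=(s+1-s_0)^{\ell+\nu-2}\bigl[(s-s_0)^2+t(s-s_0)+\beta(h)\bigr].
\]
For large $t$ the quadratic factor has positive coefficients, so $\chi$ is Hurwitz.

If $s_0\geq0$, then $d_0(s_0)\neq0$ by (i). Lemma~\ref{Interpolation}, applied to the original
system with $P_1=0$, gives $\beta(h)=\Delta\,\psi(s_0)\psi(a-s_0)$ with the original $\Delta$.
By (F2) we may take $\psi(s)=(s-a/2-t)^\nu$ for any real $t$, and then
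\[
\beta(h)=\Delta\,\bigl(t^2-(s_0-a/2)^2\bigr)^\nu .
\]
If $\Delta>0$, take $t$ large. Otherwise the second inequality of (iii) holds. It forces
$s_0\neq a/2$, hence $\nu=1$, and we take $t=0$. In both cases $\beta(h)>s_0^{\ell+\nu}$. So
$\beta(h)=(s_0+\tau)^{\ell+\nu}$ for some $\tau>0$, and the Hurwitz polynomial
$(s+\tau)^{\ell+\nu}$ is attained.

The last assertion holds because $J$ depends only on the quadratic part \eqref{eq:W} of $W$.
\end{proof}

\begin{rem}
Condition (i) is what an unrestricted feedback rule requires, so (ii) and (iii) are the whole
cost of deriving the rule from a concave objective. Condition (ii) concerns the Central Bank's
shadow prices for the capital it cannot move. Condition (iii) comes from \eqref{eq:value}: the
product $\psi(s_0)\psi(a-s_0)$ is bounded below when $\psi$ is linear or when the two points
coincide, and takes every real value otherwise.
\end{rem}

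\section{Particular Economies}

\subsection{One Capital Good}

\begin{cor}
\label{OneGood}
In the model of~\cite{PB}, with $a=\rho-n$ of either sign, a stabilizing objective exists if and
only if
\[
D>0\qquad\text{or}\qquad -D\,(a/2+\kappa\eta)^2>\kappa\,(a+\kappa\eta)^3 .
\]
The second alternative cannot occur when $\rho\geq n$, and does occur for some economies with
$\rho<n$ and $D<0$.
\end{cor}

\begin{proof}
Here $A=a$, $B=\kappa\Gamma$, $X=-\sigma\eta$, $Z=0$ and $L=\sigma\Gamma$. Thus $\nu=1$,
condition (ii) is empty, and $s_0=a+\kappa\eta$ is a blocking zero. Note that
$D=\sigma-\kappa s_0$, so $s_0>0$ whenever $D\leq0$.

If $D=0$, the row $(\sigma,-\kappa)$ annihilates $\cB$ and is a left eigenvector of $M$ for
$s_0>0$. Then (i) fails, and so do both inequalities. If $D\neq0$, then
$\det[\,\cB\ \ M\cB\,]=\Gamma^2\sigma D\neq0$, so $\ell=2$ and (i) holds. Moreover
$d(s_0)=-\eta D$ and $\alpha(s_0)=\kappa\eta$, so $\Delta=D/\kappa$. Theorem~\ref{Main} now gives
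the criterion.

If $a\geq0$, then $-D<\kappa s_0$ and $0<s_0-a/2\leq s_0$, which excludes the second alternative.
For $a=-2$, $\kappa=1$, $\eta=3$ and $\sigma=1/2$ we have $D=-1/2$, and it reads $2>1$.
\end{proof}

The case $\rho\geq n$ of this corollary is \cite[Theorem~5.5]{PB}.

\subsection{Ramsey Economies with Several Goods}

For a Ramsey economy define
\[
\bD:=\Lambda\Sigma\Lambda+a\Lambda-A^\T\Lambda-\Lambda A-Q,\qquad Y:=a-A^\T+\Lambda\Sigma .
\]
For $N=1$ these are $p^*D/\kappa^2$ and $\sigma/\kappa$. Let $r_*$ be the largest geometric
multiplicity among the eigenvalues of $M$ with real part at least $0$ and the eigenvalues of $A$
with real part at most $a$. Since $A^\T p^*=ap^*$, we have $r_*\geq1$. None of $\bD$, $Y$, $r_*$
depends on the channel $g$.

\begin{cor}
\label{Ramsey}
Consider a Ramsey economy with $N\geq2$.
\begin{enumerate}
\item[(a)] If $r=N$, a stabilizing objective exists if and only if $(Y,\bD)$ is stabilizable. In
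particular, one exists whenever $\det\bD\neq0$.
\item[(b)] Suppose $(Y,\bD)$ is stabilizable. If $r<r_*$, no channel admits a stabilizing
objective. If $r\geq r_*$, almost every $\Gamma\in\R^{N\times r}$ does.
\item[(c)] Suppose $\rho\geq n$, $\det\bD\neq0$, and each of $A$ and $M$ has simple eigenvalues.
Then for $r=1$ and almost every $\Gamma\in\R^N$, every monic real polynomial of degree $3N$ is the
characteristic polynomial of $J$ for some admissible objective.
\end{enumerate}
\end{cor}

\begin{proof}
We first examine when $a/2$ can be a nonnegative blocking zero. Let $a\geq0$ and
$\Xi:=(a/2-A)Q^{-1}\Lambda-I$. If $a/2$ is a blocking zero, then by Lemma~\ref{ZeroLemma} each $m$
admits a $k$ with $(a/2-A)k=Bm$, and this $k$ satisfies $Qk=\Lambda Bm$. Hence $\Xi B=0$. But
$\Xi\neq0$, since otherwise $Q=\Lambda(a/2-A)$ and
\[
0<k^{*\T}Qk^*=p^{*\T}(a/2-A)k^*=-\tfrac a2\,p^*\!\cdot k^*\leq0 .
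\]
So $a/2$ is never a blocking zero when $r=N$, and for any $r$ it is one only for a null set of
$\Gamma$.

(a) Here $\nu=N\geq2$, so (ii) and (iii) are empty. By \eqref{eq:linhouse}, the variable
$x:=p+\Lambda k$ satisfies $\dot x=Yx-\bD k$. In the coordinates $(k,x)$ the input matrix is
$(B,0)$, with $B$ invertible. By (F1), the pairs $(M,\cB)$ and $(Y,\bD)$ therefore have the same
uncontrollable eigenvalues.

(b) Write $\cB=\cB_0\Gamma$. By the proof of (a), $(M,\cB_0)$ is stabilizable. Take an eigenvalue
of $M$ with nonnegative real part, and let the $j$ rows of $K$ be a basis of its left eigenspace.
By (F1), $K\cB_0$ has rank $j$, and the eigenvalue is controllable for $(M,\cB)$ exactly when
$K\cB_0\Gamma$ has rank $j$. This never holds if $r<j$, and it holds for almost every $\Gamma$ if
$r\geq j$. The same argument applies to $A$ and $B=\diag(k^*)\Gamma$. This settles (i) and (ii).

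For (iii) it remains to see that $\nu\geq2$ for almost every $\Gamma$, which is clear if $r\geq2$.
If $r=r_*=1$, the eigenvalue $a$ of $A$ has geometric multiplicity one, so $A$ is not scalar and
almost no $B$ is an eigenvector.

(c) Now $(M,\cB_0)$ is controllable. The argument of (b), applied to all eigenvalues, gives
$\ell=2N$ and $\nu=N$ for almost every $\Gamma$. For almost every $\Gamma$ the economy is thus not
exceptional and $\det(s-J)=\chi$. Apply Theorem~\ref{Realization}.
\end{proof}

\begin{rem}
Take $N\geq2$ unrelated one-good economies, with additive utility and one instrument each. Then
$Y=\diag(\sigma_i/\kappa_i)$ and $\bD=\diag(p_i^*D_i/\kappa_i^2)$. A common Central Bank can
stabilize them if and only if every $D_i\neq0$, even when every $D_i$ is negative.

For example, take two copies of the economy with $a=\kappa=\eta=\sigma=\Gamma=1$. It has $D=-1$
and cannot be stabilized alone. Let $R$ be the rotation of $\R^2$ by a right angle, and choose
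\[
S=I,\qquad F=0,\qquad P=272\,I,\qquad E=-4I-18R,\qquad G=-185I-72R .
\]
Identifying $R$ with $i$ turns $J$ into a complex $3\times3$ matrix with characteristic polynomial
\[
s^3-(1+E)s^2+(2E-1-P-G)s+2G+P=(s+1+3i)(s+1+6i)(s+1+9i).
\]
The six eigenvalues of $J$ are $-1\pm3i$, $-1\pm6i$ and $-1\pm9i$. The Central Bank succeeds by
letting its position in each economy respond to consumption in the other.
\end{rem}

\subsection{Hahn Economies}

\begin{cor}
Consider a regular Hahn economy with $N\geq2$ and $\rho\geq n$. A stabilizing objective exists if
and only if $(M,\cB)$ is stabilizable and, within each group of capital goods having a common
depreciation rate, the corresponding rows of $\Gamma$ are linearly independent.
\end{cor}

\begin{proof}
The eigenvalues of $A=-\diag(n+\delta_i)$ are negative and $a\geq0$, so (ii) says that $\nu=N$. By
(F1) this is the condition on $\Gamma$. It remains to show that (i) and (ii) imply (iii). As
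$\nu\geq2$, we may suppose $s_0=a/2$. In the coordinates $(k,p)$, equations \eqref{eq:linhouse} show
that $M$ is similar to $\cH(A-\Sigma V,\ \Sigma,\ Q-V^\T\Sigma V)$. Concavity of $u$ gives
$Q-V^\T\Sigma V\geq0$. Since $d_0(a/2)>0$ and $\det(a/2-A)>0$, Lemma~\ref{Sign} yields
\[
\Delta=\frac{(-1)^N\det(a/2-M)}{d_0(a/2)\,\det(a/2-A)}\geq0 .
\]
By Lemma~\ref{Interpolation}, $\Delta\neq0$.
\end{proof}

With one instrument per capital good, an optimizing Central Bank can therefore stabilize such an
economy exactly when an unrestricted feedback rule can.

\section{Transversality and Optimality}

For one good and $\rho>n$, Patsuk and Berry verify that convergent paths satisfy both
transversality conditions. This does not by itself make them optimal for the Central Bank, whose
constraint contains the product of $k$ and $g(m)$ and whose shadow price can be negative. We obtain
optimality by adapting the sufficiency argument of Mangasarian~\cite{Mangasarian}.

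A \emph{deviation} of one agent is a locally bounded measurable control which, with the other agent's
path and $k(0)$ unchanged, admits a solution $k(t)\in\R^N_+$ for all $t\geq0$ along which the
deviator's objective is defined. Its payoff is the upper limit of the finite-horizon payoffs.

\begin{thm}
\label{Nash}
Let $\rho>n$. Suppose that $u$ is concave on a convex domain, that the components of $f$ are concave
on $\R^N_+$, and that $|f(k)|\leq C_0(1+|k|^2)$ and $|g(m)|\leq C_0(1+|m|)$ for some $C_0$. Let $W$ be
a stabilizing objective of the form \eqref{eq:W}. Then every trajectory with
$(k(0),c(0),\lambda(0))$ close enough to $(k^*,c^*,0)$ is an open-loop Nash equilibrium: no deviation,
however large, raises the deviator's payoff.
\end{thm}

\begin{proof}
In this proof variables denote levels. Let $(\bar k,\bar c,\bar m)$ be the trajectory, with prices $p$
and $\lambda$. By stability it stays as close to the rest point as we wish. In particular it is
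bounded, $p(t)$ has positive entries, and $\lambda(t)$ is uniformly small. For a deviation write
$\xi:=k-\bar k$, so that $\xi(0)=0$.

The household's Hamiltonian $u+p\cdot\varphi(\cdot,\cdot,\bar m)$ is concave in $(k,c)$. With
\eqref{eq:house} this gives $u(k,c)-u(\bar k,\bar c)\leq(ap-\dot p)\cdot\xi-p\cdot\dot\xi$. Hence
\[
\int_0^Te^{-at}\bigl[u(k,c)-u(\bar k,\bar c)\bigr]dt\leq-e^{-aT}p(T)\cdot\xi(T)
\leq e^{-aT}p(T)\cdot\bar k(T)\longrightarrow0 .
\]

For the Central Bank put $\zeta:=m-\bar m$. The remainder of the first-order expansion of
$\varphi(\cdot,\bar c,\cdot)$ about $(\bar k,\bar m)$ has norm at most $C_1(|\xi|^2+|\zeta|^2)$,
uniformly for $(\bar k,\bar m)$ near $(k^*,0)$. This follows from smoothness for small $(\xi,\zeta)$,
and from the growth bounds otherwise. The corresponding remainder of $W$ is at most
$-\epsilon(|\xi|^2+|\zeta|^2)$ for a fixed $\epsilon>0$. Once $C_1|\lambda|\leq\epsilon$, the
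Hamiltonian $W+\lambda\cdot\varphi$ lies below its tangent plane at $(\bar k,\bar m)$. With
\eqref{eq:bank} we obtain, as before,
\[
\int_0^Te^{-at}\bigl[W(k,\bar c,m)-W(\bar k,\bar c,\bar m)\bigr]dt\leq-e^{-aT}\lambda(T)\cdot\xi(T).
\]
Since $W\leq0$, the left side has a limit in $[-\infty,\infty)$. If it is finite, negative
definiteness of $W$ gives $\int_0^\infty e^{-at}|\xi|^2dt<\infty$. Then $e^{-aT}|\xi(T)|\to0$ along
some sequence $T\to\infty$, so the limit is at most zero.
\end{proof}

\section{Conclusion}

Theorem~\ref{Main} decides when a Central Bank with a concave objective can stabilize a regular growth
economy, for any number of goods and instruments and any discount rate. The condition $D>0$
of~\cite{PB} arises from a single value of the characteristic polynomial, which concavity bounds on one
side. Once the Central Bank can move capital in two directions, that bound survives only if the
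blocking zero falls exactly at $(\rho-n)/2$, and otherwise every movable eigenvalue can be placed at will
(Theorem~\ref{Realization}). When $\rho>n$, and under the hypotheses of Theorem~\ref{Nash}, the stabilized
paths are equilibria of the game.

Our stability results are local, and we do not estimate the basin of attraction. We also do not treat
Hahn economies in which $u_{cc}$ or $X$ is singular or $L=0$; a flat transformation frontier is the main
example.

\end{document}
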